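# Exact Matrix Completion under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for exact low-rank matrix completion restrict the sampling scheme, the matrix, or both. Max-norm methods work under every sampling distribution, but they recover the matrix only approximately. We show that exact recovery is also possible under every sampling distribution.

Let an arbitrary $d_1\times d_2$ matrix have rank $r$ and $B$-bit rational entries. From $n$ entries drawn from an unknown distribution, a polynomial-time algorithm returns the exact entries outside a set of expected sampling probability $(Cr^2B)^r(d_1+d_2)/n$. No incoherence or genericity is assumed, and the guarantee extends to adversarially ordered and arbitrarily corrupted observations. The algorithm solves max-norm problems modulo small primes and combines them by list decoding. For low-degree estimators in large dimension, we show that $\min\{B^r,2^B\}^{\Omega(1)}$ observations per row are necessary. This matches our upper bounds up to a constant in the exponent.

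## 1 Introduction

Matrix completion is the task of filling in a low-rank matrix from some of its entries. Its best-known theorems concern exact recovery: an incoherent matrix is determined by a nearly linear number of uniformly sampled entries, and a convex program finds it (Candès and Recht, 2009; Candès and Tao, 2010). In applications, however, the observed positions are rarely uniform. Their distribution is unknown and may depend on the matrix itself.

Cai and Zhou (2016) showed that max-norm constrained least squares is robust to this difficulty. For every sampling distribution $\Pi$, they bounded its mean squared error under $\Pi$. They also pointed out that no guarantee of exact recovery was available when the sampling distribution is non-uniform and unspecified.

Rounding an approximate solution does not settle the matter. Write $d=d_1+d_2$. For an integer matrix with entries bounded by $2^B$, the max-norm bounds require about $r4^Bd$ observations before rounding succeeds. They therefore say nothing once the entries are as large as $\sqrt d$. Nor can one simply fit a low-rank matrix to the data, since that problem is computationally hard on general patterns (Hardt et al., 2014).

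In this paper we give an exact counterpart of the theorem of Cai and Zhou. For every rank-$r$ matrix $M^*$ with $B$-bit rational entries and every $\Pi$, a polynomial-time estimator satisfies
$$
\mathbb E\,\Pi\{(i,j):\widehat M_{ij}\ne M^*_{ij}\}\le (Cr^2B)^r\,\frac dn .
$$
At fixed rank, the dependence on $B$ thus drops from exponential to polynomial. In particular, $d\,\mathrm{polylog}(d)/\epsilon$ observations give error $\epsilon$ whenever the entries have polylogarithmically many bits. The same algorithm competes with the best rank-$r$ matrix under zero-one loss on arbitrary data.

The idea is that a rank-$r$ matrix has at most $p^r$ distinct rows modulo a prime $p$. The indicators of its residues therefore have small max-norm, however large or badly conditioned the matrix is. Primes of size $O(r^2B)$ suffice to determine each entry, so no factorization ever has to be found.

The factor $B^r$ may look like an artifact of this method, and it is not needed if computation is unrestricted. We show that low-degree estimators cannot avoid it, up to a constant in the exponent, until it reaches the cost $2^{O(B)}$ of rounding. Under a standard hardness assumption, we also show that no polynomial-time estimator has the guarantee for corrupted data with polynomial dependence on $r$.

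Section 2 collects notation and two facts about residues. Section 3 gives the estimator, the upper and lower bounds, and a comparison with earlier work. Section 4 treats computation, Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Notations and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. The largest absolute entry of a matrix $A$ is $\|A\|_\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For integers $r,B\ge1$, put
$$
\mathbb Q_B=\{a/b:\ a,b\in\mathbb Z,\ |a|\le 2^B,\ 1\le b\le 2^B\},\qquad
\mathcal R(r,B)=\{M\in\mathbb Q_B^{d_1\times d_2}:\operatorname{rank}M\le r\}.
$$

### 2.1 Max-norm

The max-norm is $\|F\|_{\max}=\min_{F=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty}$, where $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. We use two standard facts.

- $\|F\|_{\max}\le R$ if and only if $F/R$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most one (Srebro, Rennie and Jaakkola, 2004).
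- $\|F\|_{\max}\le\sqrt{\operatorname{rank}F}\,\|F\|_\infty$ (Linial et al., 2007).

### 2.2 Residues

For an integer $P\ge2$, let $\mathcal P$ be the set of primes in $(P,2P]$, and let $H=|\mathcal P|\log_2P$. Chebyshev's estimates give $H\ge cP$. Also $\prod_{p\in\mathcal P}p\le2^{2H}$, and
$$
0<|z|\le2^x,\ z\in\mathbb Z\quad\Longrightarrow\quad \frac{|\{p\in\mathcal P:p\mid z\}|}{|\mathcal P|}\le \frac xH. \tag{2.1}
$$
For $y=a/b$ in lowest terms, define $[y]_p=ab^{-1}\in\mathbb F_p$ if $p\nmid b$, and $[y]_p=0$ otherwise.

**Lemma 2.1.** *For $M\in\mathcal R(r,B)$ there are vectors $u_i^p,v_j^p\in\mathbb F_p^r$ with the following property. For each $(i,j)$, the identity $\langle u_i^p,v_j^p\rangle=[M_{ij}]_p$ fails for at most a fraction $5r^2B/H$ of the primes $p\in\mathcal P$.*

**Lemma 2.2.** *For any $u_i,v_j\in\mathbb F_p^r$, the real $d_1\times pd_2$ matrix $F_{i,(j,a)}=\mathbf 1\{\langle u_i,v_j\rangle=a\}$ satisfies $\|F\|_{\max}^2\le2p^{r-1}$.*

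## 3 Max-Norm Constrained Estimation of Residues

### 3.1 The statistical model

We observe independent copies $(i_t,j_t,Y_t)$, $t\in[n]$, of a random triple $(i,j,Y)\in[d_1]\times[d_2]\times\mathbb Q$. The position has an unknown law $\Pi=(\pi_{ij})$. In the *noiseless model*, $Y=M^*_{ij}$ for some $M^*\in\mathcal R(r,B)$. The law $\Pi$ may depend on $M^*$ in any way.

One cannot always recover every entry, because $\Pi$ may ignore a whole row. The exact analogue of the weighted Frobenius loss of Cai and Zhou is
$$
\operatorname{err}_\Pi(\widehat M)=\sum_{i,j}\pi_{ij}\mathbf 1\{\widehat M_{ij}\ne M^*_{ij}\}.
$$

We also use the *online model*, in which $(i_t,j_t,y_t)$ is an arbitrary sequence. In round $t$ the algorithm sees $(i_t,j_t)$, predicts $\widehat y_t$, and then sees $y_t$.

### 3.2 The estimator

The inputs are $r$, $B$ and a tolerance $\gamma\in(0,1]$. Put $\tau=1/\lceil3/\gamma\rceil$, and choose $P\le Cr^2B/\tau^3$ so that
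$$
H\ge600\,r^2B/\tau^3. \tag{3.1}
$$
For $p\in\mathcal P$, let $R_p=\lceil(2p^{r-1})^{1/2}\rceil$ and
$$
\mathcal F_p=\Big\{F\in[0,\infty)^{d_1\times pd_2}:\ \|F\|_{\max}\le R_p,\ \ \sum_{a\in\mathbb F_p}F_{i,(j,a)}\le1\ \text{ for all }i,j\Big\}.
$$
The algorithm maintains one matrix $F^p\in\mathcal F_p$ for each prime, using the procedure of Lemma 4.1 with $\eta=\tau/4$.

*Prediction.* At position $(i,j)$, assign each $y\in\mathbb Q_B$ the score and the probability
$$
S(y)=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}F^p_{i,(j,[y]_p)},\qquad
q(y)=\min\Big\{1,\frac{(S(y)-\tau)_+}{1-3\tau/2}\Big\}.
$$
Output $y$ with probability $q(y)$, and output zero with any remaining probability. Lemma 4.2 shows that this is well defined and can be done in polynomial time.

*Update.* If $y_t\in\mathbb Q_B$ and $S(y_t)<1-\tau/2$, give the procedure for each prime $p$ the gain function $F\mapsto F_{i_t,(j_t,[y_t]_p)}$. Otherwise change nothing.

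*Output in the statistical model.* Choose $T$ uniformly from $[n]$ and process the first $T-1$ observations. Form $\widehat M$ by predicting every position.

### 3.3 Upper bounds

**Theorem 3.1.** *Let $\Lambda=\gamma^{-1}(Cr^2B/\gamma^3)^r$. The algorithm runs in time polynomial in $d,r,B,1/\gamma$ and the length of the data. For every sequence in the online model,*
$$
\sum_{t=1}^n\mathbb P(\widehat y_t\ne y_t)\le(1+\gamma)\min_{M\in\mathcal R(r,B)}\#\{t:M_{i_tj_t}\ne y_t\}+\Lambda d. \tag{3.2}
$$
*For every law of $(i,j,Y)$ in the statistical model, and a fresh observation from that law,*
$$
\mathbb P(\widehat M_{ij}\ne Y)\le(1+\gamma)\min_{M\in\mathcal R(r,B)}\mathbb P(M_{ij}\ne Y)+\frac{\Lambda d}n. \tag{3.3}
$$

The probability on the left of (3.3) includes the sample and the randomness of the algorithm.

**Corollary 3.1.** *Let $M^*\in\mathcal R(r,B)$ and let $\Pi$ be arbitrary.*

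*(i) In the noiseless model, the choice $\gamma=1$ gives $\mathbb E\operatorname{err}_\Pi(\widehat M)\le(Cr^2B)^rd/n$.*

*(ii) Let $\kappa,\epsilon\in(0,1]$. Suppose that at every position and for every $y\ne M^*_{ij}$,*
$$\mathbb P(Y=M^*_{ij}\mid i,j)\ge\kappa+\mathbb P(Y=y\mid i,j).$$
*Then the choice $\gamma=\kappa\epsilon/2$ gives $\mathbb E\operatorname{err}_\Pi(\widehat M)\le\epsilon$ once $n\ge\Lambda d/\gamma$.*

**Remark 3.1.**

(1) The factor in (i) is $d^{o(1)}$ whenever $r\log(2rB)=o(\log d)$.

(2) Part (ii) allows most observations to be corrupted, provided the true value remains the most likely one. It also covers the model $Y=M^*_{ij}+\sigma\xi$ with standard Gaussian $\xi$ and integer $M^*$. Rounding the responses gives $\kappa\ge c(1+\sigma)^{-3}$.

(3) For small $B$ and large $r$, direct rounding is better. It gives $\mathbb E\operatorname{err}_\Pi\le Cr2^{6B}d/n$ in the noiseless model, as shown in Section 6.3.

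The entire matrix can be recovered under two further conditions. The first is the lower bound on $\Pi$ used by Cai and Zhou. For the second, call $M^*$ *$\rho$-spread* if every nonzero vector in its row space or column space has at least a fraction $\rho$ of its coordinates nonzero. A $\mu$-incoherent matrix is $1/(\mu r)$-spread, but spread places no restriction on magnitudes. Yan et al. (2026) use a related support condition to prove identifiability.

**Theorem 3.2.** *In the noiseless model, suppose that $M^*\neq0$ is $\rho$-spread and that $\pi_{ij}\ge1/(\nu d_1d_2)$ for all $i,j$. A polynomial-time algorithm, given $r$, $B$ and $\rho$, outputs $M^*$ with probability at least $0.9$ whenever*
$$
n\ge\nu d\left\{(Cr^2B)^r\rho^{-2}+Cr\rho^{-1}\log d\right\}.
$$

No upper bound on $\pi_{ij}$ or on its marginals is needed. For fixed $r,B,\rho$, the sample size has the coupon-collector order $\nu d\log d$.

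### 3.4 Computational lower bounds

A rank-$r$ matrix is determined by $r$ suitable rows and $r$ suitable columns, so $\log|\mathcal R(r,B)|\le CrBd$. With unlimited computation, a plurality vote among the consistent matrices therefore makes at most $CrBd$ mistakes on noiseless data. Any stronger obstruction must be computational. Put
$$
\Gamma=\min\{B^r,2^B\}.
$$

**Theorem 3.3.** *Fix $r\ge3$ and $B\ge2$. There is $c'=c'(r,B)>0$ such that the following holds for all sufficiently large $d_1=d_2$. There exist a set $E$ of at least $c\max\{r,\Gamma^{1/160}\}\,d$ positions, an integer $Q\ge1$, and a random integer matrix $M^*\in\mathcal R(r,B)$ whose entries on $E$ are uniform on $\{-Q,Q\}$ and $k$-wise independent, with $k\ge d^{c'}$.*

Say that a statistic has *degree less than $k$* if it is a sum of functions that each depend on fewer than $k$ responses. These functions may depend arbitrarily on $\Pi$ and on all sampled positions. The class includes the low-degree polynomial estimators of Schramm and Wein (2022).

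**Corollary 3.2.** *In Theorem 3.3, let $\Pi$ be uniform on $E$, and take $n\le|E|/2$ noiseless observations. If the entries of $\widehat M$ have degree less than $k$, then*
$$\mathbb E\sum_{i,j}\pi_{ij}(\widehat M_{ij}-M^*_{ij})^2\ge Q^2/2 .$$
*If instead the output probabilities $\mathbb P(\widehat M_{ij}=y\mid\text{data})$ have degree less than $k$, then $\mathbb E\operatorname{err}_\Pi(\widehat M)\ge1/4$.*

For comparison, constant error is attained in polynomial time from
$$
\min\{(Cr^2B)^r,\ Cr2^{6B}\}\,d\le(r\Gamma)^Cd
$$
observations. To check the inequality, use the second term when $2^B\le B^r$. Otherwise $r<B$, and the first term applies. Thus the upper and lower bounds on $n/d$ are both of the form $(r\Gamma)^{\Theta(1)}$.

The next bound applies to all polynomial-time estimators. It uses a form of the sparse parity-with-noise assumption, which goes back to Alekhnovich (2003).

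**Assumption A.** There is $c_0>0$ such that the following holds for every sufficiently large constant $k$. Let $m=\lfloor N^{c_0k}\rfloor$. Draw $x\in\{\pm1\}^N$ and $k$-element sets $S_1,\dots,S_m\subset[N]$ uniformly and independently. Let $z_j$ be $\prod_{a\in S_j}x_a$, flipped independently with probability $1/20$. Given the sets, no randomized polynomial-time test distinguishes $(z_j)$ from uniform signs with advantage bounded away from zero as $N\to\infty$.

**Theorem 3.4.** *Under Assumption A, no polynomial-time estimator satisfies (3.3) with $\gamma=1$ and with $\Lambda$ replaced by $\phi(B)r^A$, for any function $\phi$ and constant $A$. This holds even for uniform $\Pi$.*

### 3.5 Comparison to past work

*Exact recovery.* Under uniform sampling and incoherence, nuclear norm minimization is now known to attain the optimal order of sample size (Hariri, 2026; Yan et al., 2026). Tran and Vu (2025) use finite precision to obtain exact recovery from noisy entries, again under incoherence and random sampling. Results for non-uniform schemes require probabilities that dominate the leverage scores (Chen et al., 2015), or a uniform component together with incoherence (Cheng and Ge, 2018). Algebraic methods treat general patterns for generic matrices (Király, Theran and Tomioka, 2015). Theorem 3.1 needs none of these conditions. Where they do hold, the analytic results above have much better dependence on the rank.

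*Arbitrary sampling.* The max-norm bounds of Srebro and Shraibman (2005) and Cai and Zhou (2016), and the online bounds of Hazan, Kale and Shalev-Shwartz (2012), control numerical error. Turning them into exact predictions costs $2^{\Theta(B)}$. Herbster, Pasteris and Pontil (2016) give mistake bounds for binary matrices. Christiano (2014) competes with the best labeling of rows and columns, at a cost polynomial in the number of labels. With factor vectors as labels, that number is exponential in $rB$. To our knowledge, Theorem 3.1 is the first polynomial-time guarantee for all fixed-rank matrices and all sampling distributions that is linear in $d$ and polynomial in $B$.

*Techniques.* The log-determinant method of Section 4.1 is Christiano's. Learning the coordinates of a codeword separately is the output-coding idea of Dietterich and Bakiri (1995). Section 4.2 adapts the Chinese remainder list decoder of Goldreich, Ron and Sudan (2000) to fractions. The cancellation behind Theorem 3.3 resembles two-server private information retrieval (Chor et al., 1998). Theorem 3.4 uses a polynomial interpolation of parity, as Daniely (2016) did for halfspaces.

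## 4 Computational Algorithms

### 4.1 Online optimization over a max-norm ball

**Lemma 4.1.** *Let $\mathcal F$ be a max-norm ball of integer radius $R$, or one of the sets $\mathcal F_p$ with $R=R_p$. Let $m$ be the sum of its two matrix dimensions, and let $\eta\in(0,1]$. Suppose each gain function $g_t$ is plus or minus one entry. A deterministic procedure chooses $F_t\in\mathcal F$ from $g_1,\dots,g_{t-1}$ so that*
$$
\sum_{t=1}^T\{g_t(F)-g_t(F_t)\}\le\eta T+6R^2m/\eta\qquad\text{for all }T\text{ and all }F\in\mathcal F.
$$
*Step $t$ takes time polynomial in $m$, $t$ and $\log(R/\eta)$.*

To describe the procedure, let $\mathcal X$ be the set of positive semidefinite $m\times m$ matrices $X$ with diagonal at most one and with off-diagonal block satisfying $RX_{12}\in\mathcal F$. Write $g_t(X)$ for $g_t(RX_{12})$. Maximize
$$
\Psi_t(X)=\log\det(I+X)+\lambda\sum_{s<t}g_s(X),\qquad\lambda=\frac{\eta}{8R^2},
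$$
over $\mathcal X$ to additive accuracy $\eta^2/(32R^2)$, and take $F_t=RX_{12}$.

The set $\mathcal X$ contains a ball of radius inverse polynomial in $Rm$, centered at the matrix with diagonal $1/2$ and all other entries $1/(4Rm)$. The ellipsoid method therefore finds such a feasible point in polynomial time (Grötschel, Lovász and Schrijver, 1988).

### 4.2 Decoding

The set $\mathbb Q_B$ is exponentially large, so the scores cannot be computed one by one.

**Lemma 4.2.** *Under (3.1), for any matrices $F^p\in\mathcal F_p$ and any position, the list $\{y\in\mathbb Q_B:S(y)>\tau\}$ can be computed in polynomial time. Moreover, $\sum_yq(y)\le1$.*

Put $Z_p=\{a:F^p_{i,(j,a)}>\tau/2\}$ and $\ell=32/\tau^2$. Consider the integer polynomials $g$ of degree at most $\ell$ such that
$$
g(a)\equiv0\pmod p\qquad\text{for all }p\in\mathcal P,\ a\in Z_p. \tag{4.1}
$$
Their coefficient vectors form a lattice, and a basis can be computed by Hermite normal form. The decoder finds a short nonzero $g$ with the LLL algorithm (Lenstra, Lenstra and Lovász, 1982). It then computes the rational roots of $g$ and scores those in $\mathbb Q_B$.

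## 5 Discussions

The proof uses low rank only to bound the max-norms of residue indicators, so it also covers some matrices of high rank. Suppose $M_{ij}=f_j(u_i)$, where $u_i\in\mathbb Z^r$, the $f_j$ are integer polynomials, and $|M_{ij}|\le2^B$. There are again at most $p^r$ distinct rows modulo $p$. Theorem 3.1 therefore holds for these comparators with $r+1$ in place of $r$.

The results have three limitations. First, the estimator of Theorem 3.1 need not have low rank. This is why the hardness of fitting a low-rank matrix does not apply to it.

Second, the method needs exact low rank and finite bit length. Rounding the entries of a real low-rank matrix usually destroys its rank. We do not know whether $d^{1+o(1)}$ observations suffice in polynomial time at fixed rank when $B$ is polynomial in $d$.

Third, Theorem 3.3 takes $d$ large relative to $r$ and $B$, and it restricts only a class of estimators. We do not claim that our algorithm belongs to that class. The hard instance is linear over $\mathbb F_2$, so Gaussian elimination solves it for someone who knows the construction. Flipping a small random fraction of the responses obstructs that attack and preserves both the lower bound and Corollary 3.1(ii). Even with noise, however, low-degree bounds do not in general imply hardness for all algorithms (Błasiok et al., 2026; Mao, 2026). A matching lower bound from a standard assumption remains open.

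## 6 Proofs

### 6.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* The case $M=0$ is trivial. Otherwise let $r_0=\operatorname{rank}M$ and choose a nonsingular $r_0\times r_0$ submatrix $U=M_{IJ}$. Then $M_{ij}=\langle u_i,v_j\rangle$, where $u_i=M_{iJ}U^{-1}$ and $v_j=M_{Ij}$. Define $u_i^p$ and $v_j^p$ by applying $[\cdot]_p$ to each coordinate and padding with zeros.

Let $b\le2^{r^2B}$ be the product of the denominators in $U$. Clearing denominators row by row shows that $b\det U$ is a nonzero integer of absolute value at most $r!\,2^{r^2B}$. Let $z_{ij}$ be the product of $b$, $b\det U$, and all denominators in $M_{iJ}$ and $M_{Ij}$. Then $0<|z_{ij}|\le2^{5r^2B}$.

If $p\nmid z_{ij}$, no coordinate of $u_i$ or $v_j$ has a denominator divisible by $p$. Reduction modulo $p$ is a ring homomorphism on such fractions, so the identity holds. Now apply (2.1). ∎

*Lemma 2.2.* Factor $F$ through $\mathbb R^{\mathbb F_p^r}\times\mathbb R$. Give row $i$ the vector $(e_{u_i},1)$, of squared norm two. If $v_j\ne0$, give column $(j,a)$ the indicator vector of $\{u:\langle u,v_j\rangle=a\}$, followed by zero. Its squared norm is $p^{r-1}$. If $v_j=0$, use $(0,\mathbf 1\{a=0\})$. ∎

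### 6.2 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* For $X\in\mathcal X$, put $A=I+X$. The second derivative of $\log\det A$ in a symmetric direction $\Delta$ is $-\|A^{-1/2}\Delta A^{-1/2}\|_F^2$. Also
$$
|\Delta_{kl}|\le\sqrt{A_{kk}A_{ll}}\,\|A^{-1/2}\Delta A^{-1/2}\|_F\le2\|A^{-1/2}\Delta A^{-1/2}\|_F.
$$
Hence the exact maximizer $X_t$ of $\Psi_t$ satisfies
$$
\Psi_t(X_t)-\Psi_t(X)\ge\tfrac18\|X-X_t\|_\infty^2\qquad(X\in\mathcal X). \tag{6.1}
$$
Adding (6.1) for $t$ and for $t+1$ gives
$$
\tfrac14\|X_{t+1}-X_t\|_\infty^2\le\lambda\{g_t(X_{t+1})-g_t(X_t)\}\le\lambda R\|X_{t+1}-X_t\|_\infty .
$$
It follows that $g_t(X_{t+1})-g_t(X_t)\le4\lambda R^2=\eta/2$.

Next, $\Psi_{t+1}(X_{t+1})\le\Psi_t(X_t)+\lambda g_t(X_{t+1})$. Hadamard's inequality gives $0\le\log\det(I+X)\le m\log2$. Summing over $t$, we obtain for every $X\in\mathcal X$
$$
\sum_{t\le T}g_t(X)\le\frac{m\log2}\lambda+\sum_{t\le T}g_t(X_{t+1})\le\frac{6R^2m}\eta+\frac{\eta T}2+\sum_{t\le T}g_t(X_t).
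$$
By (6.1), the computed point is within $\eta/(2R)$ of $X_t$ in every entry. Using it costs at most a further $\eta/2$ per round. ∎

*Lemma 4.2.* Since $|Z_p|\le2/\tau$, the lattice (4.1) has index at most $2^{4H/\tau}$ in $\mathbb Z^{\ell+1}$. The LLL algorithm returns a nonzero vector whose norm is at most $2^{\ell/4}$ times the $(\ell+1)$th root of the index. Thus $\|g\|_2\le2^{\ell/4+\tau H/8}$.

Let $y=a/b\in\mathbb Q_B$ be in lowest terms, with $S(y)>\tau$. Then $[y]_p\in Z_p$ for more than a fraction $\tau/2$ of the primes. At most a fraction $B/H\le\tau/4$ of the primes divide $b$. Hence at least a fraction $\tau/4$ of the primes divide the integer $b^\ell g(a/b)$. On the other hand, (3.1) gives
$$
|b^\ell g(a/b)|\le\sqrt{\ell+1}\,\|g\|_2\,2^{B\ell}\le2^{2B\ell+\tau H/8}<2^{\tau H/4}.
$$
By (2.1), $g(y)=0$. So the decoder finds the whole list, and its length $L$ is at most $\ell$.

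The bound on $\sum_y q(y)$ is immediate if $L\le1$, so let $L\ge2$. Distinct fractions $a/b$ and $a'/b'$ in $\mathbb Q_B$ have the same residue only if $p$ divides $bb'(ab'-a'b)$. By (2.1), this happens for at most a fraction $\alpha=5B/H$ of the primes. By (3.1), $L\alpha\le\tau$.

For each $p$, the sum of $F^p_{i,(j,[y]_p)}$ over the list is at most one plus the number of pairs with equal residues. Averaging over $p$ gives
$$
\sum_y(S(y)-\tau)_+\le1+\binom L2\alpha-L\tau\le1-\frac{(L+1)\tau}2\le1-\frac{3\tau}2 .
$$
This proves $\sum_y q(y)\le 1$. ∎

### 6.3 Proofs of Theorem 3.1 and Corollary 3.1

There are at most $P\le Cr^2B/\gamma^3$ primes, and each $R_p$ has $O(r\log P)$ bits. The running time therefore follows from Lemmas 4.1 and 4.2.

Fix $M\in\mathcal R(r,B)$. Let $\mathcal U$ be the set of rounds with an update, and let $S_t$ be the score of $y_t$ in round $t$. Neither depends on the random predictions.

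**Step 1** (Comparator). Apply Lemma 2.2 to the vectors of Lemma 2.1. This gives a matrix in $\mathcal F_p$ for each $p$. Let $S_t^*$ be the score of $y_t$ computed from these matrices. Since $5r^2B/H\le\tau/4$,
$$
S_t^*\ge(1-\tau/4)\,\mathbf 1\{y_t=M_{i_tj_t}\}. \tag{6.2}
$$

**Step 2** (Regret). We have $R_p^2(d_1+pd_2)\le8(2P)^rd$. Apply Lemma 4.1 to the update rounds and average over the primes:
$$
\sum_{t\in\mathcal U}(S_t^*-S_t)\le\frac\tau4|\mathcal U|+K_0,\qquad K_0=\frac{192(2P)^rd}{\tau}.
$$
Combining this with (6.2) gives
$$
\sum_{t\in\mathcal U}\Big(1-\frac\tau2-S_t\Big)\le\sum_{t\in\mathcal U}\Big(1-\frac\tau4-S_t^*\Big)+K_0\le\#\{t\in\mathcal U:y_t\ne M_{i_tj_t}\}+K_0. \tag{6.3}
$$

**Step 3** (Mistakes). If $y_t\in\mathbb Q_B$, the definition of $q$ gives
$$
\mathbb P(\widehat y_t\ne y_t)\le1-q(y_t)\le\frac{(1-\tau/2-S_t)_+}{1-3\tau/2}\le(1+\gamma)\Big(1-\frac\tau2-S_t\Big)_+ .
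$$
The right side vanishes outside $\mathcal U$. A round with $y_t\notin\mathbb Q_B$ costs at most one, lies outside $\mathcal U$, and is also a mistake of $M$. Summing and using (6.3) proves (3.2).

In the statistical model, the fresh observation can play the role of observation $T$. The left side of (3.3) is therefore the expected number of online mistakes divided by $n$. Taking expectations in (3.2) for each fixed $M$ proves (3.3). ∎

Part (i) of Corollary 3.1 is immediate. Under the hypothesis of (ii),
$$
\kappa\,\mathbb E\operatorname{err}_\Pi(\widehat M)\le\mathbb P(\widehat M_{ij}\ne Y)-\mathbb P(M^*_{ij}\ne Y)\le\gamma+\Lambda d/n\le\kappa\epsilon ,
$$
as required. ∎

To verify Remark 3.1(3), use Lemma 4.1 on the ball of radius $R=\lceil2^B\sqrt r\rceil$, which contains $M^*$, with $\eta=4^{-B}/4$. Distinct elements of $\mathbb Q_B$ differ by at least $4\eta$. Predict the element at distance less than $2\eta$ from the current entry, if there is one. It can be found by continued fractions.

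Update only after a mistake, with the sign of the gain pointing toward the true value. Each update contributes at least $2\eta$ to the regret against $M^*$. Hence there are at most $6R^2d/\eta^2\le Cr2^{6B}d$ mistakes. The conversion to the statistical model is the same as above.

### 6.4 Proof of Theorem 3.2

Split the sample into three equal parts, and let $r_0=\operatorname{rank}M^*$. We use the following restatement of spread. In any factorization $M^*_{ij}=\langle u_i,v_j\rangle$ through $\mathbb R^{r_0}$, each proper subspace misses at least a fraction $\rho$ of the $u_i$ and at least a fraction $\rho$ of the $v_j$.

**Step 1** (Most factors). Compute $\widehat M$ from the first part. By Corollary 3.1 and the lower bound on $\pi_{ij}$, the expected fraction of all its entries that are wrong is at most $\epsilon=c(\rho/r)^2$. The constant $c$ can be made as small as needed.

Draw lists $I$ and $J$, each of $m=\lceil100r/\rho\rceil$ independent uniform indices. The expected number of random rows needed to span the row space is at most $r/\rho$, and likewise for columns. So with probability at least $0.98-m^2\epsilon\ge0.97$, the submatrix $M^*_{IJ}$ has rank $r_0$ and equals $\widehat M_{IJ}$.

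On this event, choose a nonsingular submatrix $U=\widehat M_{I_0J_0}$ of $\widehat M_{IJ}$ of maximal size. Put
$$
\widehat u_i=\widehat M_{iJ_0}U^{-1},\qquad\widehat v_j=\widehat M_{I_0j}.
$$
Define $u_i,v_j$ in the same way from $M^*$, so that $M^*_{ij}=\langle u_i,v_j\rangle$. Call row $i$ *bad* if $\widehat u_i\ne u_i$, and column $j$ bad if $\widehat v_j\ne v_j$.

Let $\beta$ be the fraction of bad rows plus the fraction of bad columns. A bad row contains an error of $\widehat M$ in the columns $J$, and a bad column contains one in the rows $I$. By Markov's inequality, $\beta\le200m\epsilon\le\rho/1000$ outside a further event of probability $0.01$. Condition on these outcomes.

**Step 2** (Deleting bad factors). Process the second part in order. An observation at $(i,j)$ is a *conflict* if neither its row nor its column has been deleted and $\langle\widehat u_i,\widehat v_j\rangle\ne M^*_{ij}$. At a conflict, delete the row with probability $d_1/d$, and otherwise delete the column.

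Every conflict involves a bad row or a bad column. In expectation, a given row takes part in at most $d/d_1$ conflicts and a given column in at most $d/d_2$. The expected number of conflicts is thus at most $\beta d$. The expected fractions of deleted rows and of deleted columns are each at most $\beta$. With probability at least $0.99$, both fractions stay at most $\rho/4$.

While they do, each remaining bad row $i$ has at least $\rho d_2/2$ remaining good columns $j$ with $\langle\widehat u_i-u_i,v_j\rangle\ne0$. The next observation therefore deletes that row with probability at least $\rho/(2\nu d)$. The same holds for bad columns. Outside an event of probability at most $d\exp\{-\lfloor n/3\rfloor\rho/(2\nu d)\}\le0.01$, only good rows and columns remain.

**Step 3** (All factors). Fix a row $i$. Consider the vectors $v_j$ of the remaining columns that are observed in this row during the third part. Until they span $\mathbb R^{r_0}$, each observation enlarges their span with probability at least $\rho/(2\nu d)$. The same holds with rows and columns exchanged.

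Divide the third part into $r$ blocks. A union bound shows that all these spans are full except with probability $dr\exp\{-\lfloor n/(3r)\rfloor\rho/(2\nu d)\}\le0.01$. Solving linear systems then gives every $u_i$ and every $v_j$. The failure probabilities sum to less than $0.1$. ∎

### 6.5 Proofs of Theorem 3.3 and Corollary 3.2

A matrix with $r$ rows of independent signs, and zeros elsewhere, gives $|E|=rd/2$. It remains to obtain $c\Gamma^{1/160}d$ positions, and we may assume that $B$ exceeds a large absolute constant. We construct a low-rank matrix in which each entry on $E$ collapses to a product of three independent signs. We then show that no short product of these entries is constant.

**Step 1** (Affine functions). Put
$$
s=\min(r-2,B),\qquad T=\lfloor B/10\rfloor,\qquad Q=\operatorname{lcm}(1,\dots,T)\le4^T .
$$
Choose $W\subset[T]^s$ of size $\omega=\min(T^s,2^T)$. Since $T\ge\max(\sqrt B,B/20)$ and $r-2\ge r/3$, we have $\omega\ge\Gamma^{1/20}$.

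Let $\mathcal L$ be the family of affine functions
$$
w\mapsto Q\,\frac{w_l-b}{a-b},\qquad l\in[s],\quad a,b\in[T],\ a\ne b.
$$
They have integer coefficients and are bounded by $QT$ on $W$. Their number $\lambda$ is at most $B^3$. For any distinct $w,w'\in W$,
$$
\text{some }L\in\mathcal L\text{ has }L(w)=Q\text{ and }L(w')=0. \tag{6.4}
$$
Let $m=16\lambda\omega^2$. Form a set $\Sigma$ of $m\lambda$ *slots*, each carrying a function $L_\sigma\in\mathcal L$, with $m$ slots for each function. Add one slot $*$ with $L_*\equiv Q$, and write $\Sigma^*=\Sigma\cup\{*\}$.

**Step 2** (The matrix). Let $K$ be an integer chosen below. A *row type* is a labeling $\alpha\in[K]^\Sigma$. A *column type* is a pair $(w,\beta)\in W\times[K]^{\Sigma^*}$. There are $K_1=K^{|\Sigma|}$ row types and $K_2=\omega KK_1$ column types.

Let $d_0$ be the largest multiple of $K_2$ not exceeding $d_1$. Divide $d_0$ rows equally among the row types, and $d_0$ columns equally among the column types. All other rows and columns are zero.

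Take independent uniform signs $\xi_i$, $\zeta_j$ and $x_1,\dots,x_K$. If row $i$ has type $\alpha$ and column $j$ has type $(w,\beta)$, set
$$
M^*_{ij}=\xi_i\zeta_j\Big\{\sum_{\sigma\in\Sigma^*}L_\sigma(w)x_{\beta(\sigma)}-\sum_{\sigma\in\Sigma}L_\sigma(w)x_{\alpha(\sigma)}\Big\}.
$$
The first sum depends only on the column, and the second is affine in $w$. So the rank is at most $s+2\le r$. The entries are integers bounded by $(2m\lambda+1)QT\le33B^7\,16^T\le2^B$. Thus $M^*\in\mathcal R(r,B)$.

**Step 3** (The positions). Define a random operation $\mathrm{Mix}_w$ on labelings of $\Sigma^*$. For each nonzero value, it uniformly permutes the labels among the slots at which $L_\sigma(w)$ takes that value. Slots with $L_\sigma(w)=0$ receive fresh uniform labels. This is a symmetric Markov kernel.

Generate a labeled edge $(i,j,a)$ as follows:

1. Choose a uniform row $i\in[d_0]$, of type $\alpha$ say, and independent uniform $w\in W$ and $a\in[K]$.
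2. Extend $\alpha$ by putting $a$ in slot $*$, and apply $\mathrm{Mix}_w$ to obtain $\beta$.
3. Choose a uniform column $j$ of type $(w,\beta)$.

Both endpoints are uniformly distributed on $[d_0]$. All terms in the definition of $M^*_{ij}$ cancel except one, so
$$
M^*_{ij}=Q\,\xi_i\zeta_jx_a. \tag{6.5}
$$
By symmetry of the kernel, the conditional law of the edge given $j$ is also simple. Apply $\mathrm{Mix}_w$ to $\beta$, read $a$ from slot $*$, and choose a uniform row whose type is given by the other slots.

Alternating the two conditional laws from a uniform row defines a random walk. Call a list of labels *paired* if each label occurs an even number of times.

**Lemma 6.1.** *Take independent walks of fixed even lengths, with total length $2N\le\sqrt K$, and suppose $K\ge\omega$. Their combined list of edge labels is paired with probability at most $2(3\omega^{-1/4})^N$.*

Put $D=\lfloor\omega^{1/8}/5\rfloor\ge\omega^{1/8}/10$, and draw $Dd_0$ independent labeled edges.

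**Step 4** (Short cycles). Consider an ordered list of $2N$ distinct draws. The probability that consecutive edges share a column, then a row, and so on, is $d_0^{-(2N-1)}$. Given this event, they have the law of the walk. The last row is uniform within its type, given that type and everything else in the walk. So the walk closes with conditional probability at most $K_1/d_0$. The expected number of closed lists is therefore at most $K_1D^{2N}$.

Put $g=\lceil\log_2K_1\rceil$. Delete every edge that lies on a cycle of length at most $2g$, counting a repeated position as a cycle of length two. The expected number of deleted edges is at most $gK_1D^{2g}$. This quantity and $K_2$ are both at most $K^A$ for some $A=A(r,B)$.

Choose $K=\lfloor d_1^{1/(2A)}\rfloor$. Then $d_0\ge d_1/2$ for large $d$. With probability tending to one, the set $E$ of remaining positions has size at least $Dd_0/2\ge c\Gamma^{1/160}d$.

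**Step 5** (Independence). Put $k=\lfloor\sqrt K\rfloor$. By (6.5), the product of the entries over a nonempty subset of $E$ has mean zero unless every row, column and label occurs an even number of times. It suffices to exclude such subsets of size at most $k$.

Such a subset splits into edge-disjoint cycles, each of length greater than $2g$. If it has $2N$ edges and $b$ cycles, then $N>gb$, and so $K_1^b\le2^N$. There are at most $2^N$ choices for the sequence of cycle lengths. Apply the count in Step 4 to each cycle, and Lemma 6.1 to their labels jointly. The expected number of these subsets is at most
$$
\sum_{g<N\le k/2}2^N\cdot2^ND^{2N}\cdot2(3\omega^{-1/4})^N\le2\sum_{N>g}(12/25)^N ,
$$
which tends to zero. Hence, for large $d$, some outcome gives a set $E$ of the required size with no such subset. ∎

For Corollary 3.2, condition on the sampled positions. At least half of $E$ is unobserved. An unobserved entry $M^*_{ij}$ is independent of any $k-1$ responses, so $\mathbb E[fM^*_{ij}]=0$ for every statistic $f$ of degree less than $k$. Its mean squared prediction error is therefore at least $Q^2$.

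For the second assertion, let $q_\pm$ be the probabilities of predicting $\pm Q$. The probability of a correct prediction is
$$
\tfrac12\mathbb E\big[q_+(1+M^*_{ij}/Q)+q_-(1-M^*_{ij}/Q)\big]=\tfrac12\mathbb E(q_++q_-)\le\tfrac12 .
$$
Averaging over $E$ proves both claims. ∎

#### 6.5.1 Proof of Lemma 6.1

Regard each label drawn during the walks, including the initial labels, as written on a new token. Tokens move under the permutations and are destroyed when their slots are refreshed. Their motion is independent of their labels, which are independent and uniform.

Each move from a row to a column inserts a token in slot $*$. Call these $N$ tokens *marked*. Each move from a column to a row removes the token then in slot $*$. Call this removal a *hit* if the token is marked. If there are $h$ hits, exactly $u=2N-2h$ tokens supply an edge label once. Every other token supplies either two edge labels or none.

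Suppose first that $h<N/2$. Given the motion, the probability that the $u$ labels are paired is at most
$$(u-1)!!\,K^{-u/2}\le(u/K)^{u/2}\le K^{-N/4}.$$

It remains to bound $\mathbb P(h\ge N/2)$. Reveal the walks one after another. A *step* starts at a column with parameter $w$. It consists of the application of $\mathrm{Mix}_w$, the removal from slot $*$, and the draw of the next parameter $w'$. At the end of a walk, draw a dummy $w'$.

The step *dooms* the marked tokens that it leaves in slots with $L_\sigma(w')=0$. A token is doomed at most once, since it is then destroyed or its walk ends. Call a step *exceptional* if it is a hit and dooms fewer than four tokens.

We claim that, given the past, a step is exceptional with probability at most $2/\omega$. Let $n_Q$ be the number of slots with $L_\sigma(w)=Q$, so that $m\le n_Q\le2m\lambda$. Let $X$ be the number of marked tokens in these slots at the start of the step.

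- If $X\le16\lambda\omega$, a hit has probability $X/n_Q\le1/\omega$.
- If $X>16\lambda\omega$, condition on a value $w'\ne w$. By (6.4), there are $m$ slots with value $Q$ at $w$ and value zero at $w'$. The number of marked tokens sent to them is hypergeometric. Its mean is $Xm/n_Q\ge8\omega$, and its variance is at most its mean. By Chebyshev's inequality, it is below four with probability at most $1/(2\omega)$. The remaining event $w'=w$ has probability $1/\omega$.

This proves the claim. At most $N/4$ steps doom four or more tokens, so $h\ge N/2$ forces at least $N/4$ exceptional steps. A union bound over sets of steps gives
$$\mathbb P(h\ge N/2)\le2^N(2/\omega)^{N/4}\le(3\omega^{-1/4})^N .$$
Adding the two cases proves the lemma. ∎

### 6.6 Proof of Theorem 3.4

Suppose such an estimator exists, and fix a large $k$ with $c_0k>6A\sqrt k$. Given an instance $(S_j,z_j)_{j\le m}$ of Assumption A, build an $m\times m$ matrix $Y$ as follows. Put $(z_j)$ in a uniformly chosen row $i^*$. Fill every other row with noisy parities on the same sets, using a fresh secret and fresh noise for each row.

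Run the estimator on $n=\lfloor m^2/10\rfloor$ uniformly sampled entries of $Y$, with the parameters $r,B$ specified below. Choose a uniform column $j^*$. Accept if $(i^*,j^*)$ was not sampled and $\widehat M_{i^*j^*}=z_{j^*}$. If the $z_j$ are uniform signs, the test accepts with probability at most $1/2$.

Otherwise the rows are independent and identically distributed given the sets, so $(i^*,j^*)$ is a fresh uniform position. Let $x^i$ be the secret of row $i$, and let $h_{ij}=|\{a\in S_j:x^i_a=-1\}|$. By Chebyshev's inequality, there is a fixed integer interval $[h_0,h_0+t]$, with $t\le6\sqrt k$, that contains $h_{ij}$ with probability at least $35/36$. The integer-valued polynomial
$$
f(h)=(-1)^{h_0}\sum_{l=0}^t\binom{h-h_0}l(-2)^l
$$
equals $(-1)^h$ on this interval.

Put $M_{ij}=f(h_{ij})$. Each column of $M$ is a polynomial of degree at most $t$ in $x^i$. Hence $M\in\mathcal R(r,B)$, with $r=(N+1)^t$ and with $B$ depending only on $k$. The expected fraction of entries at which $M$ and $Y$ differ is at most $1/20+1/36<1/10$.

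By the choice of $k$, we have $\phi(B)r^Ad/n\to0$. The assumed guarantee, applied conditionally on $Y$, bounds the prediction error by $1/5+o(1)$. The test therefore accepts with probability at least $7/10-o(1)$. This contradicts Assumption A. ∎
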